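# Diversity and Attractor Selection in Large Population Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Minority Game with two strategies per player and diverse initial preferences, in the limit of infinitely many players at fixed memory $m$ and diversity $\rho$. The game ends in one of $2^{2^m-m-1}$ periodic attractors, and we ask how it chooses among them. Starting from a fixed history, the total variation distance from a uniform choice, maximized over all $m$, is within constant factors of $e^{-\pi^3\rho/4}$. Hence the diversity needed to randomize the steady state does not grow with the memory. For every $\rho$, some bias survives as $m\to\infty$. For large $\rho$, its upper and lower limits are both asymptotic to $0.362\ldots\times e^{-\pi^3\rho/3}$. If the winning threshold is moved by half a step of the dynamics, the diversity needed becomes of order $m$.

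## 1 Introduction

A population of adaptive players can have many steady states. To predict its behavior, one needs to know how likely it is to reach each of them. The Minority Game (MG) [1] is a natural setting for this question, since its dynamics is strongly periodic when the strategies are simple [2].

Wong, Lim and Luo [3] gave the players random initial preferences between their strategies, and called the strength of this randomness the *diversity*. They found that the game then moves in equal steps until it is caught in a periodic attractor. They listed one attractor for memory $m=1$ and two for $m=2$. There are 16 for $m=3$, and $2^{26}$ for $m=5$. Our question is whether the game treats them alike, and how much diversity it takes to make it do so.

Earlier work identified the attractors. The history moves on a de Bruijn graph [4] and is drawn to its Euler circuits [5]. Wong, Lim and Gao [6] identified the attractors of the diverse game with de Bruijn sequences, and noted that the two for $m=2$ are related by symmetry. We know of no result on their probabilities for $m\ge3$.

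Our starting point is the relation between rotor walks and the sandpile group [7, 8, 9], whose structure for de Bruijn graphs was found by Levine [10]. The characters of sandpile groups were introduced in [11] and used to study mixing in [12, 13]. General bounds for smoothing a lattice by Gaussian noise [14] require a variance logarithmic in the dimension, which here means a diversity of order $m$. We show that this is the correct order for a slightly asymmetric game, whereas a constant suffices for the MG itself.

## 2 The Minority Game

There are $N$ players, with $N$ odd, and each makes a decision $\pm1$ at every step. A history $\mu=\mu_1\ldots\mu_m\in V=\{+,-\}^m$ lists the last $m$ outcomes, oldest first. We write $D=2^m$. After the outcome $\sigma$, the history becomes $\mu^\sigma=\mu_2\ldots\mu_m\sigma$. These moves are the edges of the de Bruijn graph.

Each player draws two strategies $\xi,\eta\in\{\pm1\}^V$ and a preference $\omega$, which is a sum of $R$ signs with $R$ odd. All signs are independent and fair. A strategy gains a virtual point when it prescribes the outcome, and loses one otherwise.

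Let $y_\nu$ be the sum of the outcomes that have so far followed the history $\nu$. The lead of $\xi$ over $\eta$ is then the odd integer $\omega+(\xi-\eta)\cdot y$, and the player uses the strategy that leads. If $A^\mu(y)$ is the mean decision in response to $\mu$, the outcome is $-\operatorname{sgn}A^\mu(y)$. The game starts from $y=0$ and a fixed history $o$.

Throughout, we first let $N\to\infty$ with $m$ fixed and $R/N\to\rho\in(0,\infty)$. The number $\rho$ is the diversity, and $\Delta=\sqrt{2/\pi R}$ is the step size found in [3].

An *attractor* is a cyclic word of length $2D$ that contains every word of length $m+1$ once. Equivalently, it is an Euler circuit of the graph. There are $\kappa=2^{D-m-1}$ attractors [15]. Let $\Pi(B)$ be the limiting probability that the outcomes eventually repeat the attractor $B$ forever. We will see that these limits exist and sum to one. The bias of the selection is

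$$d_m(\rho)=\frac12\sum_B\Bigl|\Pi(B)-\frac1\kappa\Bigr| .$$

## 3 Main Features of the Selection

Let $X$ be a centered Gaussian of variance $\pi\rho/2$, and put

$$\beta=\pi^3\rho,\qquad \phi(t)=\mathbb E\cos\bigl(2\pi t(\lfloor X\rfloor+\tfrac12)\bigr),\qquad \operatorname{sinc}t=\frac{\sin\pi t}{\pi t}.$$

The letter $C$ denotes absolute constants, which may change from line to line.

**Theorem 1.** *For all $\rho>0$,*

$$\tfrac1{16}\,e^{-\pi^3\rho/4}\le\sup_{m\ge1}d_m(\rho)\le C\,e^{-\pi^3\rho/4}.$$

*For $m\le2$ the selection is exactly uniform. For $m=3$, eight attractors have probability $1/16$, and four have each of the probabilities $(1\pm2\phi(1/4)^4)/16$.*

Thus the diversity needed to bring the bias below a small $\varepsilon$ at every memory is $(4/\pi^3)\ln(1/\varepsilon)+O(1)$. This holds although the number of attractors is doubly exponential in $m$.

A large memory does not remove the remaining bias. Define

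$$b(\rho)=\phi(1/3)^2\prod_{j\ge1}\phi(2^{-j}/3)^{2^j},\qquad c_*=\frac2\pi\operatorname{sinc}(1/3)^2\prod_{j\ge1}\operatorname{sinc}(2^{-j}/3)^{2^j}=0.362\ldots$$

**Theorem 2.** *For every $\rho>0$, we have $\liminf_{m\to\infty}d_m(\rho)\ge b(\rho)/2>0$. As $\rho\to\infty$, both $\liminf_m d_m(\rho)$ and $\limsup_m d_m(\rho)$ are asymptotic to $c_*e^{-\pi^3\rho/3}$.*

Theorem 1 depends on the symmetry between the two decisions. In the *shifted game*, let the outcome be $+$ exactly when $A^\mu(y)<\Delta/2$. This moves the winning threshold by only $O(\sqrt N)$ players. Let $d'_m(\rho)$ be the bias of this game.

**Theorem 3.** *As $m\to\infty$, we have $d'_m(\rho_m)\to1$ if $0<\rho_m\le m/100$, and $d'_m(\rho_m)\to0$ if $\rho_m\ge m$.*

The picture behind the proofs is as follows. The dynamics conserves a family of phases, which together label the attractor, and diversity randomizes them. Many phases involve only a few histories. They can sit anywhere in the graph, so randomizing all of them should cost a diversity of order $\ln D$, as it does in the shifted game.

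In the symmetric game these local phases have mean exactly zero. A phase has an appreciable mean only if its important histories overlap one another in closed chains, and the number of such chains does not grow with $m$. At large $m$ and $\rho$, the dominant phase is carried by the alternating history $\ldots+-+-$ and the histories that lead to it.

## 4 Dynamics and Invariants of the MG

We first justify the step dynamics of [3]. The *reduced game* has states $(k,\mu)\in(\mathbb Z+\frac12)^V\times V$. One step produces the outcome $\sigma=\operatorname{sgn}k_\mu$, replaces $k_\mu$ by $k_\mu-\sigma$, and replaces $\mu$ by $\mu^\sigma$.

**Lemma 1.** *Every orbit of the reduced game is eventually periodic, and the periodic orbits correspond bijectively to the attractors. The law $\Pi$ exists. It is the law of the attractor reached from $o$ and $k_\mu=\lfloor X_\mu\rfloor+\frac12$, where the $X_\mu$ are independent copies of $X$. For the shifted game, $X_\mu$ is replaced by $X_\mu+\frac12$.*

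*Proof.* Each visit to $\mu$ lowers $|k_\mu|$ by one until it equals $\frac12$. After that, the outcomes at $\mu$ alternate. So both successors of a history visited infinitely often are visited infinitely often. The graph is strongly connected, so eventually all $k_\mu=\pm\frac12$, and the motion is a rotor walk.

On a strongly connected Eulerian digraph, a periodic orbit of a rotor walk traverses each edge exactly once per period ([7]; [8, Theorem 3.8 and Lemma 4.9]). Conversely, an Euler circuit determines one periodic orbit, since $k_\mu$ can be read from the next exit from $\mu$.

Now fix $y\in\mathbb Z^V$ and put $\zeta=(\xi-\eta)/2$. The difference $A^\mu(y)-A^\mu(0)$ is the mean of $N$ independent copies of

$$\zeta^\mu\bigl[\operatorname{sgn}(\omega+2\zeta\cdot y)-\operatorname{sgn}\omega\bigr].$$

Each fixed odd value of $\omega$ has probability $(1+o(1))\Delta$, and $\mathbb E\,\zeta^\mu\zeta^\nu=\frac12\delta_{\mu\nu}$. Hence the difference has expectation $\Delta y_\mu+o(\Delta)$ and variance $O(\Delta/N)=o(\Delta^2)$. By the central limit theorem, the vector $-A(0)/\Delta$ converges in law to $(X_\mu)$.

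Outside an event of arbitrarily small probability, the coordinates of this vector are bounded and stay away from the integers. The corresponding reduced orbits visit only finitely many $y$. With probability tending to one, the two games give the same outcomes at all these $y$, and therefore agree forever. The same argument covers the shifted threshold. ∎

Call $\theta\in(\mathbb R/\mathbb Z)^V$ a *mode* if it has a *potential* $h:V\to\mathbb R/\mathbb Z$ such that

$$h(\mu^\pm)=h(\mu)\pm\theta_\mu .\tag{1}$$

The potential is unique up to a constant, and the modes form a group $\Theta$. By (1), the phase

$$\chi_\theta=\exp2\pi i\Bigl[h(\mu)-h(o)+\sum_\nu\theta_\nu\bigl(k_\nu-\tfrac12\bigr)\Bigr]$$

is conserved. So each attractor $B$ defines a character $\theta\mapsto\chi_\theta(B)$ of $\Theta$. The next lemma is a form of the known correspondence between rotor orbits and the sandpile group [8, 9].

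**Lemma 2.** *Every character of $\Theta$ comes from exactly one attractor.*

*Proof.* Potentials are the solutions of $2h(\mu)=h(\mu^+)+h(\mu^-)$. The sum of these equations is an identity, so we may drop the one at $o$. With $h(o)=0$, the number of solutions is the determinant of the reduced Laplacian. By the matrix-tree theorem, this is the number of spanning trees oriented towards $o$. All degrees are two, so by the BEST theorem [15] it is also the number of Euler circuits. Thus $|\Theta|=\kappa$.

Every character of a finite subgroup of the torus has the form $\theta\mapsto e^{2\pi i\,a\cdot\theta}$ with $a\in\mathbb Z^V$. It comes from the attractor reached from $(a+\frac12,o)$. A surjection between two sets of size $\kappa$ is a bijection. ∎

Write $\|t\|$ for the distance from $t$ to the nearest integer. Evaluating the phases at the start of the game gives

$$\widehat\Pi(\theta):=\sum_B\Pi(B)\chi_\theta(B)=\prod_\mu\mathbb E\,e^{2\pi i\theta_\mu\lfloor X\rfloor},\qquad|\widehat\Pi(\theta)|=\prod_\mu\bigl|\phi(\|\theta_\mu\|)\bigr|.\tag{2}$$

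In particular, $d_m$ does not depend on $o$. The $\chi_\theta$ are orthonormal under the uniform law, and $\kappa\Pi=\sum_\theta\widehat\Pi(\theta)\overline{\chi_\theta}$. Therefore

$$\max_{\theta\ne0}|\widehat\Pi(\theta)|\le2d_m\le\Bigl(\sum_{\theta\ne0}|\widehat\Pi(\theta)|^2\Bigr)^{1/2}.\tag{3}$$

Poisson summation gives

$$\phi(t)=\frac{\sin\pi t}{\pi}\sum_{n\in\mathbb Z}\frac{e^{-\beta(t+n)^2}}{t+n}.\tag{4}$$

For $0<t<\frac12$, the terms $n=0,-1,1,-2,\ldots$ alternate in sign and decrease in size. Hence $0<\phi(t)\le e^{-\beta t^2}$. The symmetry of the game appears in the identity $\phi(\frac12)=0$.

To keep track of both the decay and this zero, define the *energy* and the *weight* of a mode by

$$E(\theta)=\sum_\mu\min\bigl(\|\theta_\mu\|^2,\tfrac16\bigr),\qquad W(\theta)=\prod_\mu\cos^2\pi\theta_\mu .$$

Note that $\sum_\mu\|\theta_\mu\|^2\le\frac32E(\theta)$.

**Lemma 3.** *There is an absolute $\beta_0\ge1$ such that $|\widehat\Pi(\theta)|^2\le W(\theta)\,e^{-2(\beta-\beta_0)E(\theta)}$ whenever $\beta\ge\beta_0$.*

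*Proof.* It suffices to show that $\phi(t)\le\cos(\pi t)\,e^{-(\beta-\beta_0)\min(t^2,1/6)}$ on $[0,\frac12]$. On $[0,0.45]$ this holds as soon as $\cos\pi t\ge e^{-\beta_0t^2}$ there.

On $[0.45,0.5]$, differentiating (4) gives $|\phi'|\le C\beta e^{-\beta/5}\le Ce^{-\beta/6}$ for $\beta\ge1$. Since $\phi(\frac12)=0$, we get $\phi(t)\le C\cos(\pi t)e^{-\beta/6}$. Take $\beta_0$ so large that $e^{\beta_0/6}\ge C$. ∎

**Lemma 4.** *Every nonzero mode has $E(\theta)\ge\frac14$.*

*Proof.* The loops at the two constant histories force $\theta=0$ there, which settles $m=1$.

Let $m\ge2$. By (1), $2\theta_\mu=h(\mu^+)-h(\mu^-)$ does not depend on $\mu_1$. So for each word $w$ of length $m-1$, the difference $\theta_{+w}-\theta_{-w}$ is $0$ or $\frac12$. In the second case, the pair contributes at least $\frac18$ to $E$. The number of such pairs is even, because the rotation $\mu\mapsto\mu^{\mu_1}$ permutes $V$ and so

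$$\sum_w(\theta_{+w}-\theta_{-w})=\sum_\mu\bigl(h(\mu^{\mu_1})-h(\mu)\bigr)=0.$$

If there is such a pair, then $E\ge\frac14$. If there is none, $\theta$ and $h$ ignore the first letter. They then define a nonzero mode of memory $m-1$ with half the energy, and induction applies. ∎

We can now treat $m\le3$. Only modes with no entry equal to $\frac12$ contribute to (2). Such a mode vanishes at the constant histories, and hence at the histories that differ from them only in the first letter. For $m\le2$ it is therefore zero, and $\Pi$ is uniform.

For $m=3$, write $1,0$ for $+,-$. Summing (1) around the cycles of lengths two and three gives

$$\theta_{010}=\theta_{101}=-\theta_{001}=-\theta_{110}=t,$$

and $2\theta_{001}=2\theta_{101}$ gives $4t=0$. The value $t=\frac14$ occurs, with $h=\frac14(0,0,1,3,0,2,3,3)$ in binary order. For this mode $\widehat\Pi(\theta)=\phi(\frac14)^4$, because its entries $\pm\frac14$ sum to zero. Hence

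$$16\,\Pi=1+2\phi(\tfrac14)^4\operatorname{Re}\chi_\theta .$$

The phase $\chi_\theta$ takes each fourth root of unity on four attractors, which gives the probabilities in Theorem 1. The first two terms of (4) give $\phi(\frac14)\ge0.6\,e^{-\beta/16}$. Thus $d_3=\frac12\phi(\frac14)^4\ge e^{-\beta/4}/16$, which is the lower bound in Theorem 1.

## 5 Counting the Modes

The upper bound rests on the following estimate. Its unweighted version is false, since the number of modes of bounded energy grows with $D$.

**Proposition 5.** *For all $m\ge1$ and $x\ge1$,*

$$\sum_{\theta:\,E(\theta)\le x}W(\theta)\le e^{Cx}.$$

The proof is a Peierls argument. We describe the histories at which $\theta$ is large by copying letters from one to another, as in Lempel–Ziv coding. The weight pays for the letters that cannot be copied. Put

$$T=\{\mu:\|\theta_\mu\|\ge\tfrac18\},\qquad n=|T|\le64E(\theta).$$

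A word *occurs in* a set if it is a contiguous subword of one of its members.

**Lemma 6.** *(a) If $w$ is shorter than $m$ and neither $w+$ nor $w-$ occurs in $T$, then $2\theta$ is constant on the histories ending in $w$.*

*(b) At most $4^n$ modes have a given set $T$. In particular, $T$ is nonempty if $\theta\neq0$.*

*Proof.* Let $T'=\{\mu:\|\theta_\mu\|\ge\frac14\}\subset T$. We claim that $h$ is constant on the histories ending in $w$ whenever $w$ does not occur in $T'$. This is trivial for length $m$, and we use downward induction on the length.

If $h$ is constant on the histories ending in $w+$, and also on those ending in $w-$, then (1) shows that $2\theta$ is constant on those ending in $w$. If in addition $\|\theta\|<\frac14$ there, then $\theta$ is constant there, and so is $h$. This proves the claim and (a).

Taking $w$ empty shows that a mode with all $\|\theta_\mu\|<\frac14$ is zero. Apply this to the difference of two modes. A mode is then determined by $T$ and by the half-open quarter of the circle that contains each $\theta_\mu$, $\mu\in T$. ∎

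*Proof of Proposition 5.* Fix $\theta\ne0$, and write $E=E(\theta)$ and $f_\mu=|\sin2\pi\theta_\mu|$. On $T$ we have $\cos^2\pi\theta_\mu\le2f_\mu^2$, so

$$W(\theta)\le2^n\prod_{\mu\in T}f_\mu^2 .\tag{5}$$

**Step 1: averages of $f$.** Define

$$Pg(\mu)=\tfrac12\bigl(g(\mu^+)+g(\mu^-)\bigr),\qquad\nabla g(\mu)=\tfrac12\bigl(g(\mu^+)-g(\mu^-)\bigr).$$

Both operators are contractions of $\ell^1(V)$, and $P^mg$ is the mean of $g$. For $z=e^{2\pi ih}$, equation (1) gives

$$|\nabla z|=f,\qquad\|z-Pz\|_1=\sum_\mu2\sin^2\pi\theta_\mu\le CE.\tag{6}$$

Consequently $\bigl\|f-|\nabla P^jz|\bigr\|_1\le CjE$.

For $0\le j\le m$, a *$j$-cell* is a set of $2^j$ histories sharing their last $m-j$ letters. Let $u(K)$ be the mean of $f$ on the cell $K$. Let $u_j(\mu)$ be its mean on the $j$-cell of $\mu$, and put $u_{m+1}=0$.

The function $|\nabla P^jz|$ is constant on $(j+1)$-cells if $j<m$, and is zero if $j=m$. Averaging contracts $\ell^1$, so both $u_j$ and $u_{j+1}$ are within $CjE$ of this function. Hence $\|u_j-u_{j+1}\|_1\le CjE$.

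Call a $j$-cell *heavy* if $|u_j-u_{j+1}|>2^{-3j/4}$ on it. There are at most $CEj2^{-j/4}$ heavy $j$-cells. Writing $j(K)$ for the level of $K$, we obtain

$$\sum_{K\text{ heavy}}j(K)\le CE.\tag{7}$$

**Step 2: anchors.** Call the $j$-cell of $\mu$ *anchored* if there are $\nu\in T$ and $1\le s\le j+1$ such that

$$\mu_i=\nu_{i-s}\qquad\text{for all }j+2\le i\le m.\tag{8}$$

The condition is empty for $j\ge m-1$, and it passes from a cell to any larger cell.

For $\mu\in T$, let $j_0$ be the first level at which its cell is anchored. Then $u_{j_0}(\mu)=f_\mu$. This is trivial if $j_0=0$. Otherwise, the failure of (8) at level $j_0-1$ is the hypothesis of Lemma 6(a) for $w=\mu_{j_0+1}\ldots\mu_m$.

Let $j_1\ge j_0$ be the first level from $j_0$ on at which the cell of $\mu$ is heavy, with $j_1=m+1$ if there is none. Telescoping gives

$$f_\mu\le u_{j_1}(\mu)+3\cdot2^{-3j_0/4}.$$

Call $\mu$ *light* if $f_\mu\le6\cdot2^{-3j_0/4}$. Every other $\mu\in T$ lies in a heavy anchored cell $K$ with $0<f_\mu\le2u(K)$.

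**Step 3: blocks.** We use the principal cells of dyadic harmonic analysis. Call a heavy anchored cell with positive mean *principal* if no larger heavy anchored cell containing it has its mean in the same dyadic interval $(2^{a-1},2^a]$. Each non-light $\mu\in T$ can be assigned to a principal cell $K\ni\mu$ with $f_\mu\le4u(K)$.

The principal cells containing any one history have means in different dyadic intervals. Doob's $L^2$ maximal inequality therefore gives

$$\sum_{K\text{ principal}}|K|\,u(K)^2\le C\sum_\mu\max_ju_j(\mu)^2\le C\|f\|_2^2\le CE.\tag{9}$$

Partition $T$ into blocks. Each light history forms a block by itself, placed in its $j_0$-cell. The others are grouped by their assigned principal cell. Block $\alpha$ then consists of $n_\alpha$ histories in an anchored cell of level $j_\alpha$.

A light block has $f_\mu^2\le36\cdot2^{-j_\alpha}2^{-j_\alpha/2}$. For a block in a principal cell $K$, the inequality $v^k\le k!\,e^v$ gives

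$$\prod_{\mu\in\text{block}}f_\mu^2\le16^{n_\alpha}\,n_\alpha!\,2^{-j_\alpha n_\alpha}\,e^{|K|u(K)^2}.$$

Combining these bounds with (5), (7) and (9), we get

$$W(\theta)\le e^{CE}\prod_\alpha n_\alpha!\;2^{-j_\alpha n_\alpha-j_\alpha/2}.\tag{10}$$

**Step 4: the count.** A *diagram* consists of $T$, its partition into blocks, and for each block the level $j_\alpha$ and a pair $(\nu_\alpha,s_\alpha)$ satisfying (8). A diagram with $n$ histories and $l$ blocks can be numbered in $n!\,l!$ ways. A numbered diagram is determined by the following data.

- The block sizes, with at most $2^n$ choices.
- The distribution of the numbers $1,\ldots,n$ among the blocks, with $n!/\prod_\alpha n_\alpha!$ choices.
- The numbers of the anchors $\nu_\alpha$, with $n^l$ choices.
- For each block, the level $j_\alpha$ and one of the $j_\alpha+1$ values of $s_\alpha$.
- For each block, the first $j_\alpha$ letters of each member and the common letter in position $j_\alpha+1$, if there is one. This gives at most $2^{j_\alpha n_\alpha+1}$ choices.

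Indeed, (8) makes every remaining letter a copy of a letter in an earlier position. So all $n$ histories are recovered by induction on the position.

The sum of the product in (10) over all diagrams with $n$ histories is thus at most

$$2^n\sum_{l\ge1}\frac{n^l}{l!}\Bigl(\sum_{j\ge0}2(j+1)2^{-j/2}\Bigr)^l\le e^{Cn},$$

whatever the value of $m$. By Lemma 6(b), each diagram arises from at most $4^n$ modes. Summing over $n\le64x$ and adding the zero mode proves the proposition. ∎

*Proof of Theorem 1.* By Proposition 5, there is an absolute $\beta_1>\beta_0$ with $\sum_\theta W(\theta)e^{-2(\beta_1-\beta_0)E(\theta)}\le C$. Lemma 3 then gives

$$\sum_{\theta:\,E(\theta)\ge a}|\widehat\Pi(\theta)|^2\le Ce^{-2a\beta}\qquad(\beta\ge\beta_1,\ 0<a\le1).\tag{11}$$

Taking $a=\frac14$ and using Lemma 4 and (3), we obtain $d_m\le Ce^{-\beta/4}$. For $\beta<\beta_1$ the same bound follows from $d_m\le1$, after enlarging $C$. The other assertions were proved in Section 4. ∎

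*Proof of Theorem 3.* Lemma 2 and (3) still apply, with $\lfloor X+\frac12\rfloor$ in place of $\lfloor X\rfloor$ in the first formula of (2). The factor at $\theta_\mu=\frac12$ is now

$$\psi=\mathbb E\operatorname{sgn}\cos\pi X=\frac4\pi\sum_{n\ge0}\frac{(-1)^n}{2n+1}e^{-\beta(2n+1)^2/4}\ge\frac8{3\pi}e^{-\beta/4}.$$

Let $m\ge2$. For a word $w$ of length $m-1$, take $h=\frac12$ at $w+$ and $w-$, and $h=0$ elsewhere. Its mode equals $\frac12$ on the nonempty symmetric difference of $\{w+,w-\}$ and $\{+w,-w\}$, and vanishes elsewhere. Each of these $D/2$ supports meets at most four others, so at least $D/10$ of them can be chosen disjoint.

Under the law of the shifted game, the corresponding phases are independent signs with means at least $\psi^4$. Under the uniform law they are orthonormal with mean zero. Chebyshev's inequality for their average gives

$$d'_m\ge1-\frac{80}{D\psi^8}\ge1-C2^{-m}e^{2\beta}.$$

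This tends to one if $\rho\le m/100$, since $2\pi^3/100<\ln2$.

Conversely, for $\|t\|\ge\frac18$ and $\beta\ge1$, Poisson summation gives

$$\bigl|\mathbb E\,e^{2\pi it\lfloor X+1/2\rfloor}\bigr|=\Bigl|\sum_n\operatorname{sinc}(t+n)\,e^{-\beta(t+n)^2}\Bigr|\le Ce^{-\beta/64}.$$

By Lemma 6(b), at most $(4D)^n$ modes have $|T|=n$. Hence $4d_m'^{\,2}\le\sum_{n\ge1}(CDe^{-\beta/32})^n$. This tends to zero if $\rho\ge m$, since $\pi^3/32>\ln2$. ∎

## 6 The Limit of Large Memory

To identify the modes that survive as $m\to\infty$, we describe them by finitely many integer charges, as was done for the square lattice in [13]. Here the charges sit on the set $\Omega$ of eventually periodic sequences $x=x_1x_2\ldots$ of signs.

Let $S$ be the shift on $\Omega$, and let $p(x)=x_1\ldots x_m$. For finitely supported $F$, put $p_*F(\mu)=\sum_{p(x)=\mu}F(x)$. With $\epsilon(x)=x_{m+1}$, we have

$$Pp_*F=\tfrac12p_*(F\circ S),\qquad\nabla p_*F=\tfrac12p_*(\epsilon\cdot F\circ S).\tag{12}$$

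A *charge* is a finitely supported function $q:\Omega\to\mathbb Z$ with sum zero. Define

$$H_q=\sum_{j\ge0}2^{-j-1}q\circ S^j,\qquad h_q=\frac12\sum_{j=0}^{m-1}P^jp_*q .$$

Then $2H_q-H_q\circ S=q$ and $2(h_q-Ph_q)=p_*q$. So $h_q$ modulo 1 is the potential of a mode $\theta^q$, and (12) gives

$$\theta^q=\nabla h_q-\tfrac12p_*q\equiv\sum_{j=0}^m2^{-j-1}p_*(\epsilon\cdot q\circ S^j)\pmod1.\tag{13}$$

We define the energy of a function on $\Omega$ by the same formula as on $V$.

**Lemma 7.** *The function $H_q$ lies in $\ell^2(\Omega)$, and $\theta^q$ depends only on $H_q$ modulo 1. As $m\to\infty$ with $q$ fixed,*

$$\|\theta^q_{p(x)}\|\to\|H_q(x)\|,\qquad E(\theta^q)\to E(H_q),\qquad|\widehat\Pi(\theta^q)|\to\prod_{x\in\Omega}\phi(\|H_q(x)\|).$$

*Proof.* The $j$-th terms of $H_q$ and of (13) both have $\ell^2$ norm at most $2^{-j/2-1}\|q\|_1$. For fixed $J$ and large $m$, the map $p$ is injective on the support of the first $J$ terms together with any given $x$. The two truncated sums then have the same entries up to sign.

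The function $\sqrt E$ is Lipschitz in $\ell^2$. So is

$$\prod_x\phi(\|t_x\|)=\Bigl|\mathbb E\exp\Bigl(2\pi i\sum_xt_xk_x\Bigr)\Bigr|,$$

where the $k_x$ are independent copies of the centered variable $\lfloor X\rfloor+\frac12$. Letting $J\to\infty$ gives the three limits.

If $H_q-H_{q'}$ is integer valued, it is finitely supported. By (12), $h_q-h_{q'}-p_*(H_q-H_{q'})$ is invariant under $P$, and hence constant. So $\theta^q=\theta^{q'}$. ∎

**Lemma 8.** *For each $\delta>0$ there is a finite set $Q$ of charges such that, for every $m$, the modes with $E\le1$ outside $\{\theta^q:q\in Q\}$ have total weight at most $\delta$.*

*Proof.* Include $0$ in $Q$, and let $\theta\ne0$ have $E\le1$. For $j\le m$ we have $\|P^jr\|_2\le2^{-j/2}\|r\|_1$ for any $r$. Taking $r=z-Pz$ and using (6) gives $\|z-P^mz\|_2\le C$.

Add a constant to $h$ so that the mean $P^mz$ is real and nonnegative, and represent $h$ in $[-\frac12,\frac12)$. Wherever $|h|\ge\frac14$ we have $|z-P^mz|\ge1$, so there are at most $C$ such histories.

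The function $g=2(h-Ph)$ is nonzero, takes values in $\{0,\pm1\}$, and has sum zero. It vanishes at $\mu$ if $|h|<\frac14$ at $\mu$, $\mu^+$ and $\mu^-$. Its support $U$ therefore has at most $n_0$ points, for an absolute constant $n_0$. Also $h=\frac12\sum_{j<m}P^jg$ up to a constant.

For each $\mu\in U$, choose a shortest nonempty walk from $\mu$ to $U$. Let $\ell_\mu\le m$ be its length and $\nu(\mu)$ its endpoint, and put $L=\sum_{\mu\in U}\ell_\mu$. On $U$ we have $\theta_\mu\equiv\frac12+\nabla h(\mu)$, where

$$|\nabla h(\mu)|\le\frac12\sum_{j=\ell_\mu}^mP^j|g|(\mu)\le n_02^{-\ell_\mu}.$$

Hence $W(\theta)\le C4^{-L}$.

Define sequences $x_\mu$ for $\mu\in U$ by requiring that $x_\mu$ consist of the first $\ell_\mu$ letters of $\mu$ followed by $x_{\nu(\mu)}$. They are eventually periodic and satisfy $p(x_\mu)=\mu$. The charge $q=\sum_{\mu\in U}g(\mu)\delta_{x_\mu}$ thus has $\theta^q=\theta$.

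This charge is specified by at most $n_0$ signs, lengths and endpoint labels, together with $L$ letters. So it belongs to a list of at most $CL^{n_0}2^L$ charges that does not depend on $m$. Since $\sum_LL^{n_0}2^{-L}<\infty$, the lists with $L$ below a large bound supply $Q$. ∎

Let $q^*$ take the values $1$ and $-1$ on the two alternating sequences, and vanish elsewhere. Write $H^*=H_{q^*}$ and $\theta^*=\theta^{q^*}$. Then $H^*=\pm\frac13$ on the alternating sequences. It equals $\pm2^{-j}/3$ on the $2^j$ sequences that first become alternating after $j\ge1$ shifts, and it vanishes elsewhere. Thus $E(H^*)=\frac13$, and Lemma 7 gives $|\widehat\Pi(\theta^*)|\to b(\rho)$.

**Lemma 9.** *If $H_q$ is not congruent to $0$ or $\pm H^*$ modulo 1, then $E(H_q)\ge\frac{267}{800}>\frac13$.*

*Proof.* Let $\gamma=H_q$ modulo 1. Then $\gamma(Sx)=2\gamma(x)$, so $\|\gamma(x)\|\ge\frac12\|\gamma(Sx)\|$. For each periodic $x$ and $j\ge1$, there are $2^{j-1}$ sequences that first become periodic after $j$ shifts and do so at $x$. Summing over them gives

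$$E(\gamma)\ge\frac32\sum_{x\text{ periodic}}\min\bigl(\|\gamma(x)\|^2,\tfrac16\bigr).\tag{14}$$

Suppose first that $\gamma$ vanishes on all periodic sequences. Then $\gamma(x)=\frac12$ at some nonperiodic $x$. This point and its preimages contribute at least $\frac16+\sum_{j\ge1}2^j4^{-j-1}=\frac5{12}$.

Suppose next that the periodic values lie in $\{0,\pm\frac13\}$ and are not all zero. The nonzero values fill orbits of even length. If there are at least four of them, (14) gives $E\ge\frac23$. Otherwise $\gamma$ agrees with $H^*$, say, on the periodic sequences. Choose $x$ such that they differ at $x$ and agree at $Sx$. Then $\|\gamma(x)\|\ge\frac13$, whereas (14) counted at most $\frac1{36}$ for this point. So $E\ge\frac13+\frac19-\frac1{36}=\frac5{12}$.

In the remaining case, the values on some periodic orbit avoid $0$ and $\pm\frac13$. Let $v$ be the maximum of $\|\gamma\|$ on this orbit. Maximality forces $v>\frac14$ and $1-2v\le v$, so $v>\frac13$. If $v<\frac25$, the value of $\|\gamma\|$ two steps later is $2-4v$ or $4v-1$, and both exceed $v$. Hence $v\ge\frac25$.

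Represented in $(-\frac12,\frac12)$, the values change sign exactly after the points with $\|\gamma\|>\frac14$. The number of these points on the orbit is therefore even, and at least two. Now (14) gives $E\ge\frac32\bigl(\frac4{25}+\frac1{16}\bigr)=\frac{267}{800}$. ∎

*Proof of Theorem 2.* The function $\phi$ is positive on $[0,\frac12)$ and satisfies $1-\phi(t)=O(t^2)$, so $b(\rho)>0$. Applying (3) to $\theta^*$, which is nonzero for large $m$, proves the first assertion.

Fix $a$ with $\frac13<a<\frac{267}{800}$, and let $\beta\ge\beta_1$. The modes with $E\ge a$ are controlled by (11). By Lemmas 3 and 8, the modes with $E<a$ that do not come from $Q$ contribute at most $\delta$ to $\sum|\widehat\Pi|^2$. By Lemmas 7 and 9, those that do come from $Q$ lie in $\{0,\pm\theta^*\}$ once $m$ is large. Letting $\delta\to0$, we get

$$\limsup_{m\to\infty}\sum_{\theta\ne0,\pm\theta^*}|\widehat\Pi(\theta)|^2\le Ce^{-2a\beta}.$$

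For every $j$, some $\|\theta^*_\mu\|$ tends to $2^{-j}/3$. So the order of $\theta^*$ in $\Theta$ tends to infinity, and under the uniform law $\chi_{\theta^*}$ becomes uniform on the circle. The terms $\pm\theta^*$ in the expansion of $\kappa\Pi$ thus have a sum whose mean absolute value tends to $2b(\rho)\cdot\frac2\pi$. Bounding the other nonconstant terms in $L^2$ gives

$$\limsup_{m\to\infty}\Bigl|d_m(\rho)-\frac2\pi b(\rho)\Bigr|\le Ce^{-a\beta}.\tag{15}$$

Finally, (4) can be written as

$$\phi(t)=\operatorname{sinc}(t)\,e^{-\beta t^2}\Bigl(1+t\sum_{n\ne0}\frac{e^{-\beta(n^2+2nt)}}{n+t}\Bigr).$$

The sum is odd in $t$, and its derivative is $O(\beta e^{-\beta/3})$ for $|t|\le\frac13$. So the bracket is $1+O(t^2\beta e^{-\beta/3})$. The squares of the arguments in $b(\rho)$, counted with multiplicity, sum to $\frac13$. Hence $\frac2\pi b(\rho)\sim c_*e^{-\beta/3}$, and (15) completes the proof because $a>\frac13$. ∎

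## 7 Conclusion

Diversity was introduced to make the MG more efficient [3]. We have shown that, in the limit of a large population, it also makes the choice of steady state nearly uniform, at a rate independent of the memory. This independence comes from the symmetry between the two decisions, and is lost when the threshold moves by half a step. Some bias survives as the memory grows, and at large diversity it is carried by the nearly alternating histories.

The constant in the upper bound of Theorem 1 is large, and that bound says nothing at small $\rho$. We have not decided whether $\sup_md_m(\rho)<1$ for every $\rho>0$, nor whether $d_m(\rho)$ converges at fixed $\rho$. Our limit also leaves open how fast the memory may grow with the population.
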